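# Explaining Probabilistic Models with Low-Variance Distributional Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional values explain a probabilistic model by assigning a random variable to each feature. They vanish on features that have no effect, but this guarantee is fragile. A feature that barely moves the predicted distribution can receive a large variance, caused only by the way noise is shared among coalitions. We strengthen the null player property to an inequality of optimal order. Every model with $n$ features and square-integrable outputs in $\mathbb R^d$ has one reparameterization under which the distributional Shapley value of every feature has at most $5000n$ times its least possible variance. The other known properties are retained. For every $d\ge3$, a factor $(n+3)/4$ is necessary. In the plane, a factor of order $n^{2/3}$ is necessary.

## 1 Introduction

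Many explanations of machine learning models are Shapley values of a game whose players are the input features (Shapley, 1953; Lundberg & Lee, 2017). When the model predicts a distribution, a scalar payoff records only part of the prediction. Franceschi et al. (2024) therefore use random payoffs, generated from a noise variable common to all coalitions, and report a random marginal contribution called the *distributional value*. Their main result, Proposition 3.9, shows that its mean is the classical value and that it has null player, mixture, efficiency and symmetry properties.

That result takes the joint law of the payoffs as given. A model, however, supplies only the law of each payoff. The joint law is chosen by the user, and the choice affects the variance of the explanation. The null player property gives no control over this effect unless the payoffs coincide exactly.

In this work we ask how well one choice can serve all features at once. Each feature has a least possible variance, given by optimal transport, but different features need different couplings to attain it. We construct a single coupling that is within a factor $O(n)$ for every feature, whatever the output dimension and the predicted laws (Section 3). We then show that this order cannot be improved, even in $\mathbb R^3$ (Section 4). Section 5 treats particular likelihoods and other value operators. We end with related work and open questions.

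## 2 Preliminaries

Order the players $[n]=\{1,\dots,n\}$ uniformly at random. Let $C_h$ be the set of the first $h$ players and $S_i$ the set of players preceding $i$. The laws $p^i$ of the $S_i$ form the *Shapley coalition structure*. It is the only structure that is both efficient and symmetric, so it is the one to which all five parts of Proposition 3.9 apply. The Shapley value of $u:2^{[n]}\to\mathbb R^d$ is
$$\phi_i(u)=\mathbb E[u(S_i\cup i)-u(S_i)].$$

**Definition 2.1 (Models and reparameterizations).** A *model* is a family $P=(P_S)_{S\subseteq[n]}$ of laws on $\mathbb R^d$ with finite second moments. A *reparameterization* of $P$ is a family of jointly distributed random vectors $v(S)\sim P_S$, independent of the order of the players. Its *distributional Shapley values* are
$$\xi_i(v)=v(S_i\cup i)-v(S_i).$$

This is a stochastic game in the sense of Franceschi et al., with the whole family $(v(S))_S$ as the noise. We write $|\cdot|$ for the Euclidean norm and $\operatorname{Var}\xi=\mathbb E|\xi-\mathbb E\xi|^2$.

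The Wasserstein distance $W(Q,Q')$ is the minimum of $(\mathbb E|X-X'|^2)^{1/2}$ over couplings $X\sim Q$, $X'\sim Q'$. We use the following standard facts (Villani, 2009).

- $W$ is a metric, and any two laws are joined by a constant-speed geodesic.
- $W^2$ is the squared distance between the means plus $W^2$ between the centred laws.
- If laws are placed on the nodes of a finite forest, there is a joint law that couples the ends of every edge optimally. This is the gluing lemma.
- On $\mathbb R$, the quantile coupling is optimal for all pairs at once.

## 3 The low-variance distributional values

We first show that a standard reparameterization can be arbitrarily misleading.

**Example 3.1 (An almost null player).** Let $n=1$, $\varepsilon\sim\mathcal N(0,I_2)$ and $\eta>0$. Consider the Cholesky reparameterization of two Gaussians,
$$v(\emptyset)=(\eta\varepsilon_1,\ \varepsilon_1+\eta\varepsilon_2),\qquad v(1)=(\eta\varepsilon_1,\ -\varepsilon_1+\eta\varepsilon_2).$$
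Then $\operatorname{Var}\xi_1=4$ for every $\eta$. Replacing $\varepsilon_1$ by $-\varepsilon_1$ in $v(1)$ leaves the model unchanged and gives variance $4\eta^2$. In particular, the invariance stated in Remark 3.4 of Franceschi et al. does not hold for reparameterizations that agree only in the law of each payoff.

**Definition 3.2 (Transport cost of a player).** Let $u(S)$ be the mean of $P_S$. Put
$$w_i=\mathbb E\,W(P_{S_i\cup i},P_{S_i})^2,\qquad \sigma_i^2=w_i-|\phi_i(u)|^2.$$

Every reparameterization has $\mathbb E\xi_i=\phi_i(u)$ and $\mathbb E|\xi_i|^2\ge w_i$. For a fixed $i$ the pairs $\{S,S\cup i\}$ are disjoint, so equality can be attained. Thus $w_i$ and $\sigma_i^2$ are exactly the least second moment and the least variance that player $i$ can receive.

### 3.1 The reparameterization

We glue optimal couplings along a random forest. The forest lets players of small cost be added without passing through the changes caused by players of large cost.

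**Spines.** For $A\subseteq K\subseteq[n]$, the *fibre* over $A$ is $\{S:S\cap K=A\}$. We call $|S|$ the *height* of $S$. Order $[n]\setminus K$ uniformly at random, independently of $(C_h)$, and let $R_c$ be its first $c$ players. The *spine* $\gamma_{K,A}$ is the curve of laws on $[\,|A|,\ |A|+n-|K|\,]$ with
$$\gamma_{K,A}(|A|+c)=P_{A\cup R_c}$$
that follows a constant-speed geodesic between consecutive integers. Put
$$H_K(S)=W\big(P_S,\gamma_{K,S\cap K}(|S|)\big).$$

For $K\ne\emptyset$, let $z_K(S)=n|S\cap K|/|K|$. This number lies in the domain of $\gamma_{K,S\cap K}$, hence in that of $\gamma_{K',S\cap K'}$ for every $K'\subseteq K$. Let $V_{K,K'}(S)$ be the length of $\gamma_{K',S\cap K'}$ between the heights $|S|$ and $z_K(S)$.

For a random set function $F$ independent of $(C_h)$, define
$$\|F\|^2=\sum_{h=1}^{n-1}\Big(\frac1h+\frac1{n-h}\Big)\mathbb E\,F(C_h)^2 .$$
Up to normalisation, these are the KernelSHAP weights of Lundberg & Lee (2017). Let $T(K)=\sum_{j\notin K}w_j$.

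**Lemma 3.3 (Distance to a spine).** $\|H_K\|^2\le20\,T(K)$.

**Lemma 3.4 (Distance along a spine).** If $K'\subseteq K\neq\emptyset$, then $\|V_{K,K'}\|^2\le\frac n{|K|}T(K')$.

**Levels.** Let $J$ be a nonempty set of players with positive costs. The main case is $J=[n]$. Define
$$\Phi(\theta)=\sum_{j\in J}\min(w_j,\theta),\qquad \lambda_l=\tfrac15\,4^{l+U}\min_{j\in J}\Phi(w_j),$$
where $U$ is uniform on $[0,1]$, and let
$$K_l=([n]\setminus J)\cup\{j\in J:\Phi(w_j)>\lambda_l\}.$$
Then $[n]=K_0\supseteq K_1\supseteq\cdots$. We stop at the first $L$ with $K_L\cap J=\emptyset$. The derivative of $\Phi$ counts the remaining players of $J$, and this will cancel the denominator in Lemma 3.4.

**Gluing.** Take separate copies of the spines $\gamma_{K_l,A}$ for all $l\le L$ and $A\subseteq K_l$. For $l<L$, link the point of height $n|A|/|K_l|$ on $\gamma_{K_l,A}$ to the point of the same height on the level $l+1$ spine over $A\cap K_{l+1}$. Take as nodes the points of integer height and the ends of the links.

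Each spine below level $L$ has exactly one link to the next level, so we obtain a finite forest whose nodes carry laws. Couple all its edges optimally. The level $0$ spine over $S$ is the single law $P_S$, and we let $v(S)$ be the variable at that node. The forest takes finitely many values and we include it in the noise. Given any of these values, $v(S)\sim P_S$.

**Proposition 3.5.** For every model and every $J\subseteq[n]$, there is a reparameterization with $\mathbb E|\xi_i|^2\le4700\,|J|\,w_i$ for all $i\in J$.

The lemmas are proved in Appendix A and the proposition in Appendix B.

### 3.2 Properties

Our main result follows the numbering of Proposition 3.9 of Franceschi et al.

**Theorem 3.6.** Every $n$-player model in $\mathbb R^d$ has a reparameterization $v$ such that, for all players $i,j$:

1. $\mathbb E\xi_i(v)=\phi_i(u)$, and
$$\sigma_i^2\le\operatorname{Var}\xi_i(v)\le5000\,n\,\sigma_i^2 .$$
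2. The second moments satisfy
$$w_i\le\mathbb E|\xi_i(v)|^2\le5000\,n\,w_i .$$
In particular, $\xi_i(v)=0$ almost surely if and only if $P_{S\cup i}=P_S$ for all $S$.
3. If an independent coin selects between $v$ and another stochastic game, the law of the resulting value is the corresponding mixture of laws.
4. With one random order used for all players, $\sum_i\xi_i(v)=v([n])-v(\emptyset)$ almost surely.
5. If $P_{S\cup i}=P_{S\cup j}$ for all $S\subseteq[n]\setminus\{i,j\}$, then $\xi_i(v)$ and $\xi_j(v)$ have the same law.

The proof is in Appendix B. The new content is the pair of upper bounds. Each player is compared with its own cost, so an almost null player gets an almost null value however influential the others are. The hypotheses in parts 2 and 5 concern only the predicted laws, whereas the earlier statements require equality of the random payoffs. The formula for the mean and part 3 are inherited, and part 4 is Shapley's telescoping identity.

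**Remark 3.7 (On mixtures).** Part 3 concerns mixtures of games. No rule satisfying part 2 can commute with mixtures of *models*. Indeed, the one-player models $(\delta_0,\delta_1)$ and $(\delta_1,\delta_0)$ have values $1$ and $-1$, while the player is null in their equal mixture.

## 4 Some limitations of shared noise

Let $\kappa(n,d)$ be the infimum of the numbers $\kappa$ such that every $n$-player model in $\mathbb R^d$ has a reparameterization with $\mathbb E|\xi_i|^2\le\kappa w_i$ for all $i$. The quantile coupling gives $\kappa(n,1)=1$.

**Theorem 4.1.** For all $n\ge1$ and $d\ge3$,
$$\frac{n+3}4\le\kappa(n,d)\le5000\,n .$$
The lower bound holds even if one asks only for $\sum_i\mathbb E|\xi_i|^2\le\kappa\sum_iw_i$. Moreover, $\kappa(n,2)\ge c\,n^{2/3}$ for an absolute constant $c>0$.

The lower bounds are proved in Appendix C. A variance bound with factor $\kappa\ge1$ implies the second moment bound with the same factor. Hence parts 1 and 2 of Theorem 3.6 both have the optimal order for $d\ge3$.

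The loss comes from requiring the noise to be independent of the coalitions. If the coupling could depend on the order of the players, gluing along the path $C_0,\dots,C_n$ would give factor $1$. The values would then no longer come from a single stochastic game.

## 5 Case studies

**Common likelihoods.** The Bernoulli and univariate Gaussian reparameterizations of Franceschi et al. are quantile couplings, so they have factor $1$. For one-hot categorical outputs, $W^2$ is twice the total variation distance, and factor $2$ follows from known couplings (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). The growth with $n$ is therefore invisible in these three families. Theorem 3.6 also covers multimodal vector outputs, such as those of mixture density networks.

**Other value operators.** A probability measure $\mu$ on $(0,1)$ defines the coalition structure
$$p^i_\mu(S)=\int t^{|S|}(1-t)^{n-1-|S|}\,d\mu(t).$$
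The uniform law gives the Shapley value, Beta laws give Beta Shapley values (Kwon & Zou, 2022), and $\delta_{1/2}$ gives the Banzhaf value. Define $\xi_i$ and $w_i$ with $S_i\sim p^i_\mu$, and put $m_\mu=\int\min(t,1-t)\,d\mu(t)$.

**Proposition 5.1.** If $\mu$ is a point mass or a Beta law with positive integer parameters, every model has a reparameterization with $\mathbb E|\xi_i|^2\le5000\,n\,w_i$ for all $i$. For every $\mu$ and $d\ge3$, no factor below $1+(n-1)m_\mu$ is valid for all models, even after summing over the players.

**Remark 5.2 (The coalition structure cannot be arbitrary).** For $n\ge2$, take a Hamiltonian cycle of the cube, of length $m=2^n$. Let $p^i$ be uniform on its edges in direction $i$. Give its $t$-th vertex the uniform law on $\pm(\cos(\pi t/m),\sin(\pi t/m))$, so that $w_i\le\pi^2/m^2$. The two atoms exchange places around the cycle, so every realisation has an edge with a jump of length at least $1$. Summing over the cycle shows that any valid factor is at least $2^n/\pi^2$.

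## 6 Conclusions

**Related work in XAI.** The framework and its qualitative properties are due to Franceschi et al. (2024), who name the dependence between payoffs as a topic for further study. Kargin (2003) and Heese et al. (2023) treat marginal contributions as random variables. Other explanations of probabilistic predictions use Gaussian processes (Chau et al., 2023), the geometry of the simplex (Noé et al., 2024) or entropy games (Koenen et al., 2026). We know of no earlier bound comparing the variances of distributional values with their individual minima for general outputs.

**Related work in optimal transport.** The closest work is Li & Anantharam (2019), on coupling many laws so that every pair is nearly optimal. For a *metric* cost and $m$ laws they obtain a factor $O(\log m)$; see also Archer et al. (2004). This gives a first-moment analogue of our upper bound. For squared Euclidean cost and $d\ge2$, they show that no finite factor serves all laws, and their bound for finite supports depends on the aspect ratio. Remark 5.2 shows that a guarantee for every pair of coalitions must lose a factor exponential in $n$. Our linear bound thus depends on the averaging in the value operator.

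Several of our tools are borrowed.

- Gluing along random trees is from Archer et al. (2004). Randomly shifted scales are standard in tree embeddings (Fakcharoenphol et al., 2004).
- Lemma A.1 combines Markov type (Ball, 1992), its Wasserstein version (Andoni et al., 2018) and its relation to cube inequalities (Naor & Schechtman, 2002).
- The Cauchy–Schwarz step in Lemma 3.4 is in the style of Cacoullos (1982).
- The chains of atoms in $\mathbb R^3$ are from Andoni et al. (2018). Laws spread over cosets appear in Khot & Naor (2006), and related lower bounds for metric costs in Karloff et al. (2006).
- The Banzhaf constant $(n+1)/2$ in Proposition 5.1 equals a projection constant of the cube computed by Dilworth et al. (2023), which suggested our dual certificate.
- The rotating atoms in Remark 5.2 and Appendix C.2 adapt an obstruction found in Lavenant (2019).

**Limitations.** Our construction uses exponentially many optimal couplings, and we give no efficient algorithm. We have not optimised the constant $5000$. In dimension two, the true order lies between $n^{2/3}$ and $n$ and remains open.

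**Wrap up.** The null player property of the distributional Shapley value has a quantitative form for all square-integrable models. From dimension three on, its optimal factor is linear in the number of features.

## Impact statement

This work is theoretical. It shows that the variance of an explanation can reflect the sampler as well as the model. Reports of such variances should state which coupling was used.

## References

- Andoni, A., Naor, A., Neiman, O. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
- Angel, O., Spinka, Y. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- Archer, A., Fakcharoenphol, J., Harrelson, C., Krauthgamer, R., Talwar, K., Tardos, É. Approximate classification via earthmover metrics. *SODA*, 2004.
- Ball, K. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.
- Biggs, N. Girth and residual finiteness. *Combinatorica*, 1988.
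- Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 1982.
- Chau, S. L., Muandet, K., Sejdinovic, D. Explaining the uncertain: stochastic Shapley values for Gaussian process models. *NeurIPS*, 2023.
- Dilworth, S. J., Kutzarova, D., Ostrovskii, M. I. Cycle spaces: invariant projections and applications to transportation cost. arXiv:2305.12582, 2023.
- Fakcharoenphol, J., Rao, S., Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
- Franceschi, L., Donini, M., Archambeau, C., Seeger, M. Explaining probabilistic models with distributional values. *ICML*, 2024. arXiv:2402.09947.
- Heese, R., Mücke, S., Jakobs, M., Gerlach, T., Piatkowski, N. Shapley values with uncertain value functions. arXiv:2301.08086, 2023.
- Kargin, V. Uncertainty of the Shapley value. arXiv:math/0303379, 2003.
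- Karloff, H., Khot, S., Mehta, A., Rabani, Y. On earthmover distance, metric labeling, and 0-extension. *STOC*, 2006.
- Khot, S., Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- Kleinberg, J., Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- Koenen, N., Battistin, C., Van den Abeele, J., Jullum, M. A hierarchy of entropy-Shapley games for multivariate predictive uncertainty. arXiv:2609.35217, 2026.
- Kwon, Y., Zou, J. Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. *AISTATS*, 2022.
- Lavenant, H. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 2019.
- Li, C. T., Anantharam, V. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- Lundberg, S., Lee, S.-I. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
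- Naor, A., Schechtman, G. Remarks on non linear type and Pisier's inequality. *J. Reine Angew. Math.*, 2002.
- Noé, P.-G., Perelló-Nieto, M., Bonastre, J.-F., Flach, P. Explaining a probabilistic prediction on the simplex with Shapley compositions. arXiv:2408.01382, 2024.
- Owen, G. Multilinear extensions of games. *Management Science*, 1972.
- Shapley, L. S. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

## A Derivation of the spine estimates

### A.1 An inequality on the cube

For $x\in\{0,1\}^r$, let $x^j$ be $x$ with coordinate $j$ flipped, and let $\bar x$ be $x$ with all coordinates flipped.

**Lemma A.1.** For any square-integrable laws $(Q_x)$ and uniform $x$,
$$\mathbb E\,W(Q_x,Q_{\bar x})^2\le5\sum_{j=1}^r\mathbb E\,W(Q_x,Q_{x^j})^2 .$$

*Proof.* Fix an optimal coupling on each undirected edge. Consider the Markov chain on pairs $(x,y)$ that flips a uniform coordinate of $x$ and moves $y$ by the conditional law of the corresponding coupling. It is reversible for the law in which $x$ is uniform and $y\sim Q_x$. Its operator $M$ is therefore a self-adjoint contraction on $L^2$.

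Run the stationary chain in continuous time at rate $r$, and put $f(x,y)=y$. Since $1-e^{-s}\le s$, the spectral theorem gives
$$\mathbb E|y_\tau-y_0|^2=2\langle f,(I-e^{-r\tau(I-M)})f\rangle\le2r\tau\langle f,(I-M)f\rangle=\tau\sum_j\mathbb E\,W(Q_x,Q_{x^j})^2 .$$
Given the path of $x$, the pair $(y_0,y_\tau)$ couples $Q_{x_0}$ and $Q_{x_\tau}$. So the same bound holds for $\mathbb E\,W(Q_{x_0},Q_{x_\tau})^2$.

At $\tau=(\ln3)/2$, the coordinates are flipped independently with probability $1/3$. Now colour the coordinates independently and uniformly with three colours, and flip the three classes in turn. This leads from $x$ to $\bar x$ in three moves, each distributed as $(x_0,x_\tau)$. Minkowski's inequality gives the constant $9\tau<5$. ∎

### A.2 Weights on a fibre

Fix $A\subseteq K$, and write $a=|A|$, $k=|K|$ and $N=n-k$. Put
$$\nu(h)=\mathbb P(C_h\cap K=A),\qquad b_{K,A}(h)=\mathbb P(C_h\cap K=C_{h+1}\cap K=A).$$
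Let $e_{K,A}(h)$ be the average of $W(P_S,P_{S\cup j})^2$ over the edges of the fibre between heights $h$ and $h+1$, or $0$ if there are none. We drop the subscripts when they are clear. The expected squared speed of $\gamma_{K,A}$ on $(h,h+1)$ is $e(h)$.

The steps of $(C_h)$ that stay in a fibre are those that add a player outside $K$. Hence
$$T(K)=\sum_{A\subseteq K}\sum_hb_{K,A}(h)\,e_{K,A}(h).\tag{1}$$
For $0<h<n$ and $c=h-a$, looking at the next player and at the last player gives
$$b(h)=\nu(h)\frac{N-c}{n-h},\qquad b(h-1)=\nu(h)\frac ch .\tag{2}$$
In $\|\cdot\|^2$, the sets of height $h$ in this fibre have equal weights, with total
$$\omega(h)=\nu(h)\Big(\frac1h+\frac1{n-h}\Big).$$

### A.3 Proof of Lemma 3.3

Fix a fibre and a height $h=a+c$. If $c\in\{0,N\}$, the fibre has only one set of this height and $H_K=0$. Otherwise, the mean of $H_K^2$ at this height is $\mathbb E\,W(P_S,P_{S'})^2$, where $S,S'$ are independent uniform sets of height $h$ in the fibre. The number $r=|S\setminus S'|$ has mean $c(N-c)/N$.

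Condition on a value $r\ge1$. Order the $N$ players outside $K$ uniformly, and group the first $2r$ into pairs. For $x\in\{0,1\}^r$, let $B_x$ consist of $A$, the next $c-r$ players, and the member of each pair selected by $x$. For each $x$, the pair $(B_x,B_{\bar x})$ has the conditional law of $(S,S')$.

We can pass from $B_x$ to $B_{x^j}$ through their union or through their intersection. Either route has two edges, each uniform in its layer of the fibre. Thus
$$\mathbb E\,W(P_{B_x},P_{B_{x^j}})^2\le4\min\{e(h-1),e(h)\}.$$
Apply Lemma A.1 for each ordering, then average over the ordering and over $r$. This gives
$$\mathbb E\,W(P_S,P_{S'})^2\le20\,\frac{c(N-c)}N\min\{e(h-1),e(h)\}.$$
After multiplying by $\omega(h)$ and using (2), the contribution of this height is at most
$$20\Big[\frac{N-c}N\,b(h-1)e(h-1)+\frac cN\,b(h)e(h)\Big].$$
In the sum over heights, $b(h)e(h)$ has coefficient at most $20[c+(N-c-1)]/N\le20$. Sum over $A$ and use (1). ∎

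### A.4 Proof of Lemma 3.4

Fix $A\subseteq K$, and put $z=na/k$ and $A'=A\cap K'$. For a set $S$ of height $h$ in the fibre over $A$, Cauchy–Schwarz gives
$$\mathbb E\,V_{K,K'}(S)^2\le|z-h|\int_{\min(h,z)}^{\max(h,z)}e_{K',A'}(\lfloor s\rfloor)\,ds .\tag{3}$$
Write $b=b_{K,A}$. By (2), $b(h)-b(h-1)=\nu(h)(an-kh)/(h(n-h))$. Equivalently,
$$\omega(h)(z-h)=\frac nk\big(b(h)-b(h-1)\big).$$
So the following sums telescope, for every non-integer $s\in(0,n)$:
$$\sum_{0<h<s}\omega(h)|z-h|=\frac nk\big(b(\lfloor s\rfloor)-b(0)\big)\qquad\text{if }s<z,$$
$$\sum_{s<h<n}\omega(h)|z-h|=\frac nk\big(b(\lfloor s\rfloor)-b(n-1)\big)\qquad\text{if }s>z.$$
Both are at most $(n/k)\,b(\lfloor s\rfloor)$. Multiply (3) by $\omega(h)$, sum over $h$ and $A$, and exchange the sum over $h$ with the integral. We obtain
$$\|V_{K,K'}\|^2\le\frac nk\sum_{A\subseteq K}\sum_hb_{K,A}(h)\,e_{K',A\cap K'}(h).$$
A step that adds a player outside $K$ also adds a player outside $K'$. Hence $\sum_{A:\,A\cap K'=A'}b_{K,A}(h)\le b_{K',A'}(h)$. Identity (1) for $K'$ completes the proof. ∎

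## B Proofs of the upper bounds

### B.1 Proof of Proposition 3.5

A player with $w_j=0$ changes none of the laws $P_S$. We delete all such players and let $v$ ignore them. The relative order of the others is uniform, so their costs and values are unaffected. We may therefore assume that all costs are positive and that $J\ne\emptyset$, and use the construction of Section 3.1.

**Bounds at one level.** Condition on $U$, and put $k_l=|K_l\cap J|$. If $j$ has the largest cost outside $K_l$, then $T(K_l)\le\Phi(w_j)\le\lambda_l$. Thus
$$T(K_l)\le\lambda_l\quad(l\le L),\qquad \frac n{|K_l|}=\frac{|J|+(n-|J|)}{k_l+(n-|J|)}\le\frac{|J|}{k_l}\quad(l<L).\tag{4}$$

Give each edge of the forest the distance $W$ between its ends as length. Let $x_l(S)$ be the node of height $|S|$ on the level $l$ spine over $S\cap K_l$. To go from $x_l(S)$ to $x_{l+1}(S)$, walk to height $z_{K_l}(S)$, cross the link, and walk back to height $|S|$. Call the length of this walk $D_l(S)$.

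By the triangle inequality through $P_S$, the link has length at most $V_{K_l,K_l}+H_{K_l}+H_{K_{l+1}}+V_{K_l,K_{l+1}}$, evaluated at $S$. Therefore
$$D_l\le2V_{K_l,K_l}+2V_{K_l,K_{l+1}}+H_{K_l}+H_{K_{l+1}}.$$
Lemmas 3.3 and 3.4, together with (4) and $\lambda_{l+1}=4\lambda_l$, give
$$\|D_l\|\le3(2+\sqrt{20})\,\beta_l\le19.5\,\beta_l,\qquad\text{where }\beta_l=\sqrt{|J|\lambda_l/k_l}.\tag{5}$$

The function $D_l$ vanishes at $\emptyset$ and $[n]$, as do all four terms bounding it. For $|S|=h$ with $0<h<n$,
$$\mathbb P(S_i=S)\le\frac{\mathbb P(C_h=S)}{n-h},\qquad \mathbb P(S_i\cup i=S)\le\frac{\mathbb P(C_h=S)}h .$$
So $D_l(S_i)$ and $D_l(S_i\cup i)$ both have $L^2$ norm at most $\|D_l\|$.

**The walk of one player.** Fix $i\in J$, and let $m$ be the last level with $i\in K_m$. The nodes $x_{m+1}(S_i)$ and $x_{m+1}(S_i\cup i)$ lie on the same spine, at consecutive integer heights. Since $i\notin K_{m+1}$,
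$$\mathbb P(S_i\cap K_{m+1}=A,\ |S_i|=h)\le b_{K_{m+1},A}(h).$$
By (1) and (4), the segment between these nodes has expected squared length at most $T(K_{m+1})\le4\beta_m^2$.

Now walk from $x_0(S_i)$ up to level $m+1$, along this segment, and down to $x_0(S_i\cup i)$. Given the forest and $S_i$, Minkowski's inequality bounds the $L^2$ norm of $\xi_i$ by the length of this walk. As $k_l$ is nonincreasing, $\beta_l\le2^{l-m}\beta_m$ for $l\le m$. A second use of Minkowski's inequality, with (5), gives
$$\mathbb E\big[|\xi_i|^2\,\big|\,U\big]^{1/2}\le2\sum_{l=0}^m19.5\,\beta_l+2\beta_m\le80\,\beta_m .\tag{6}$$

**Averaging over the shift.** We have $\lambda_m<\Phi(w_i)\le4\lambda_m$. Hence $\lambda_m$ has density $1/(\lambda\ln4)$ on $[\Phi(w_i)/4,\Phi(w_i))$. Also $k_m=k(\lambda_m)$, where $k(\lambda)=|\{j\in J:\Phi(w_j)>\lambda\}|$.

The function $\Phi$ is strictly increasing on $[0,\max_{j\in J}w_j]$. Except at finitely many points of this interval, its derivative is $|\{j\in J:w_j>\theta\}|=k(\Phi(\theta))$. Substituting $\lambda=\Phi(\theta)$ yields
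$$\mathbb E\,\frac{\lambda_m}{k_m}\le\frac1{\ln4}\int_0^{\Phi(w_i)}\frac{d\lambda}{k(\lambda)}=\frac{w_i}{\ln4}.$$
With (6), this gives $\mathbb E|\xi_i|^2\le(6400/\ln4)\,|J|\,w_i\le4700\,|J|\,w_i$. ∎

### B.2 Proof of Theorem 3.6

Centre each $P_S$, and let $w_i^\circ$ be the costs of the centred model. Apply Proposition 3.5 to it with $J=[n]$, obtaining $v^\circ$.

Let $\mathcal G$ be the group of permutations $g$ of $[n]$ with $P_{gS}=P_S$ for all $S$. Replace $v^\circ(S)$ by $v^\circ(gS)$, where $g\in\mathcal G$ is uniform and independent. This preserves the marginals and makes the joint law $\mathcal G$-invariant. It also preserves the bounds, because $w^\circ_{g(i)}=w_i^\circ$.

Put $v=u+v^\circ$ and $a_i=\mathbb E|u(S_i\cup i)-u(S_i)|^2$. Then $a_i\ge|\phi_i(u)|^2$ and $w_i=a_i+w_i^\circ$. Given $S_i$, the variable $\xi_i(v^\circ)$ has mean zero. Hence $\mathbb E\xi_i(v)=\phi_i(u)$ and
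$$\operatorname{Var}\xi_i(v)=a_i-|\phi_i(u)|^2+\mathbb E|\xi_i(v^\circ)|^2\le5000\,n\,\sigma_i^2 .$$
Adding $|\phi_i(u)|^2$ gives the upper bound in part 2. The lower bounds were noted after Definition 3.2.

Part 3 follows by conditioning on the coin, and part 4 by telescoping along $(C_h)$. Under the hypothesis of part 5, the transposition of $i$ and $j$ lies in $\mathcal G$. It preserves the joint law of $v$, so $\xi_i(v)$ and $\xi_j(v)$ have the same law. ∎

### B.3 The upper bound in Proposition 5.1

Let $\mu=\mathrm{Beta}(\alpha,\beta)$. Add disjoint sets $X$ and $Y$ of $\alpha-1$ and $\beta-1$ new players. Put $P'_{S\cup X}=P_S$ for $S\subseteq[n]$, and give all other coalitions the law $\delta_0$.

For $i\in[n]$, the Shapley weight of $S\cup X$ in the enlarged game is $B(\alpha,\beta)\,p^i_\mu(S)$, where $B$ is the Beta function. Thus $w_i'=B(\alpha,\beta)\,w_i$. Take $v'$ from Proposition 3.5 with $J=[n]$, and set $v(S)=v'(S\cup X)$. Then
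$$B(\alpha,\beta)\,\mathbb E|\xi_i(v)|^2\le\mathbb E|\xi_i(v')|^2\le4700\,n\,B(\alpha,\beta)\,w_i .$$

A point mass in $(0,1)$ is a weak limit of such Beta laws. Its finitely many weights are positive, so some Beta structure matches them all within a factor $1.01$. Finally, $4700\cdot1.01^2<5000$. ∎

## C Proofs of the lower bounds

### C.1 Dimension three

We treat a general $\mu$ and write $p^i=p^i_\mu$. For the Shapley structure $m_\mu=1/4$, so $1+(n-1)m_\mu=(n+3)/4$. It suffices to consider $d=3$.

**A dual certificate.** For $f:2^{[n]}\to\mathbb R$, let $f_j(t)$ and $f_{jk}(t)$ be the first and mixed second partial derivatives of its multilinear extension at $(t,\dots,t)$ (Owen, 1972). For $z\in[0,1]^n$, define
$$\Lambda_z(f)=\int\Big[\sum_jz_jf_j(t)+\frac{\min(t,1-t)}2\sum_{j<k}(2z_j-1)(2z_k-1)f_{jk}(t)\Big]d\mu(t).$$
This is linear in $f$, so we can write $\Lambda_z(f)=\sum_Sg_S(z)f(S)$. We claim that
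$$\sum_Sg_S(z)=0,\qquad \sum_Sg_S(\mathbf 1_S)=n\big(1+(n-1)m_\mu\big),\tag{7}$$
$$|\partial_{z_j}\Lambda_z(f)|\le\sum_k\sum_{S\not\ni k}p^k(S)\,|f(S\cup k)-f(S)| .\tag{8}$$

The first identity holds because $\Lambda_z$ vanishes on constants. For the second, each term of $\Lambda_z(f)$ has the form $q(z)\ell(f)$, with $q$ multilinear and $\ell$ linear. Such a term contributes $\ell(q)$ to the sum. This equals $1$ for $q=z_j$ and $2m_\mu$ for $q=(2z_j-1)(2z_k-1)$, which proves (7).

For (8), let $I_k(t)$ be the mean of $|f(S\cup k)-f(S)|$ when each player other than $k$ joins $S$ independently with probability $t$. Then $|f_j(t)|\le I_j(t)$. Conditioning on whether $j\in S$ gives $\min(t,1-t)|f_{jk}(t)|\le I_k(t)$. So the left side of (8) is at most $\int\sum_kI_k\,d\mu$, which is the right side.

**A cover of the cube.** Let $p_{\min}>0$ be the least weight $p^i(S)$. Choose a positive integer $\Gamma$ with
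$$p_{\min}\Gamma/4\ge\sum_S\max_{z\in[0,1]^n}|g_S(z)|.\tag{9}$$

We use a standard construction of graphs of large girth (cf. Biggs, 1988). Consider the words over $[n]$ of length at most $\Gamma$ with no two equal adjacent letters. Let $s_j$ delete a final letter $j$ if there is one, and otherwise append $j$ if the length permits. Each $s_j$ is an involution of this finite set.

Let $G$ be the Cayley graph of the finite group generated by the pairs $(s_j,\mathbf 1_{\{j\}})$, with second coordinate in $\mathbb Z_2^n$. A product of between $1$ and $\Gamma$ generators, with no two adjacent ones equal, moves the empty word. So $G$ has girth greater than $\Gamma$.

The second coordinate defines a map $\pi$ onto $\{0,1\}^n$. The sets $F_S=\pi^{-1}(\mathbf 1_S)$ have a common size $F$, and the edges labelled $i$ match $F_S$ with $F_{S\cup i}$ for $i\notin S$. Regard $G$ as a metric graph with unit edges and distance $\rho$. Extend $\pi$ affinely along the edges.

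**Lemma C.1.** For any points $(x_S)_{S\subseteq[n]}$ of the metric graph $G$,
$$\sum_Sg_S(\pi x_S)\le\sum_i\sum_{S\not\ni i}p^i(S)\,\rho(x_S,x_{S\cup i}).$$

*Proof.* If some $x_S$ is at distance at least $\Gamma/4$ from $x_\emptyset$, the right side is at least $p_{\min}\Gamma/4$, and (9) applies.

Otherwise all the points lie in the ball of radius $\Gamma/4$ about $x_\emptyset$. By the girth bound, this ball is a tree whose path metric agrees with $\rho$. For $x$ in the tree, let $f^x(S)$ indicate that $x$ lies on the path from $x_\emptyset$ to $x_S$. Let $j(x)$ be the label of the edge containing $x$.

Subtract $\sum_Sg_S(\pi x_\emptyset)=0$ from the left side and integrate derivatives along these paths. This gives
$$\sum_Sg_S(\pi x_S)\le\int\Big|\partial_{z_{j(x)}}\Lambda_z(f^x)\big|_{z=\pi x}\Big|\,dx .$$
Now apply (8) and the identity $\int|f^x(S\cup i)-f^x(S)|\,dx=\rho(x_S,x_{S\cup i})$. ∎

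**Placing the graph in $\mathbb R^3$.** Put the vertices at distinct integer points of the curve $(t,t^2,t^3)$, and draw the edges as segments. No four vertices are coplanar, so segments meet only at common ends. The squared length $\ell_e$ of each edge $e$ is an integer.

For a large integer $m$, divide each edge $e$ into $m\ell_e$ equal pieces. Their squared lengths sum to $1/m$. Let $Y$ be the set of all division points and vertices.

Fix $\eta\in(0,1/2)$. If $y$ has relative position $s\in[0,1]$ on an edge, let $\bar y\in G$ have position $(s-\eta)/(1-2\eta)$, truncated to $[0,1]$, on that edge. For large $m$ we claim that
$$m|y-y'|^2\ge(1-2\eta)\,\rho(\bar y,\bar y')\qquad\text{for all }y,y'\in Y.\tag{10}$$

Suppose first that $y,y'$ lie $r$ pieces apart on one edge $e$. The left side is then $r^2/(m\ell_e)\ge r/(m\ell_e)$. The last number is the difference of their relative positions, and (10) follows.

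Suppose next that they share no edge and that $\bar y\ne\bar y'$. Either their edges are disjoint, or the edges meet at a vertex and one of the two points is at relative distance at least $\eta$ from it. By compactness, $|y-y'|$ is bounded below by a positive number independent of $m$. Since $\rho$ is bounded, (10) holds for large $m$.

**The model.** With $Z=|Y|+F$, define
$$P_S=\frac1Z\Big(\sum_{y\in Y}\delta_y+\sum_{y\in F_S}\delta_y\Big).$$
Along each edge from $F_S$ to $F_{S\cup i}$, move one atom from every point but the last to the next point. This turns $P_S$ into $P_{S\cup i}$, so $0<w_i\le F/(mZ)$.

For any reparameterization $v$, inequality (10), Lemma C.1 and (7) give
$$\begin{aligned}
\frac m{1-2\eta}\sum_i\mathbb E|\xi_i(v)|^2&\ge\sum_S\mathbb E\,g_S\big(\pi\overline{v(S)}\big)\\
&=\frac1Z\Big(\sum_{y\in Y}\sum_Sg_S(\pi\bar y)+F\sum_Sg_S(\mathbf 1_S)\Big)\\
&=\frac{nF}Z\big(1+(n-1)m_\mu\big).
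\end{aligned}$$
Thus $\sum_i\mathbb E|\xi_i|^2\ge(1-2\eta)\big(1+(n-1)m_\mu\big)\sum_iw_i$. Since $\eta$ is arbitrary, this proves the lower bounds for $d\ge3$ in Theorem 4.1 and Proposition 5.1. ∎

### C.2 Dimension two

Here $\lesssim$ hides absolute constants. Since $\kappa(n,2)\ge1$, we may assume $n\ge17$. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$N=n-1,\qquad M=\lceil n^{1/3}\rceil,\qquad \zeta=\exp(\pi\sqrt{-1}/N).$$
Let $\Omega$ be the group of $M$-th roots of unity. Let $P_S$ be uniform on $\Omega$ if $1\notin S$, and uniform on $\zeta^{|S|-1}\Omega$ if $1\in S$. Transport by rotation gives $w_1\le\pi^2/M^2$ and $w_j\le\pi^2/N^2$ for $j\ge2$.

Suppose that $v$ achieves a factor $\kappa\ge1$. Let $R_c$ be the first $c$ players in an independent uniform order of $\{2,\dots,n\}$. Set
$$x_c=v(R_c),\qquad y_c=v(R_c\cup1),\qquad r_c=\zeta^{-c}y_c/x_c\in\Omega .$$
Since $|r_c-\zeta^{-c}|=|y_c-x_c|$, the bound for player $1$ gives
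$$\frac1n\sum_{c=0}^N\mathbb E|r_c-\zeta^{-c}|^2\lesssim\frac\kappa{M^2}.\tag{11}$$
Summing the bounds for the other players gives
$$\sum_{c=0}^{N-1}\Big[\frac{N-c}n\,\mathbb E|x_{c+1}-x_c|^2+\frac{c+1}n\,\mathbb E|y_{c+1}-y_c|^2\Big]\lesssim\frac\kappa n .$$

Both weights are at least $1/8$ when $N/4\le c<3N/4$. We also have
$$|r_{c+1}-r_c|\le|x_{c+1}-x_c|+|y_{c+1}-y_c|+\pi/N.$$
Distinct points of $\Omega$ are at least $4/M$ apart. Therefore
$$\sum_{N/4\le c<3N/4}\mathbb E|r_{c+1}-r_c|\le\frac M4\sum_{N/4\le c<3N/4}\mathbb E|r_{c+1}-r_c|^2\lesssim\frac{M\kappa}n .\tag{12}$$

By (11), there are integers $c\in[N/4,3N/8]$ and $c'\in[5N/8,3N/4]$ for which $\mathbb E|r_c-\zeta^{-c}|$ and $\mathbb E|r_{c'}-\zeta^{-c'}|$ are both $\lesssim\sqrt\kappa/M$. On the other hand, $|\zeta^{-c}-\zeta^{-c'}|\ge2\sin(\pi/8)$. The triangle inequality and (12) now give
$$1\lesssim\frac{\sqrt\kappa}M+\frac{M\kappa}n .$$
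As $M$ has order $n^{1/3}$, this forces $n^{2/3}\lesssim\kappa$. ∎
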